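# The Arbitrarily Varying Relay Channel without Common Randomness: Index Coding and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one can tell, from the transition probabilities of an arbitrarily varying relay channel, if common randomness increases its capacity. For every index coding instance, with broadcast rate $\beta$, we construct two-hop channels with random code capacity $\min\{a,C_0\}$ and deterministic code capacity $\min\{a,C_0/\beta\}$. Here, the integer $a$ and the number $C_0$ are the random code capacities of the hops. Combined with Yashfe's theorem on almost entropic matroids, this shows that equality of the two capacities is undecidable, even for degraded channels with $0/1$ transition probabilities, when the finite alphabets are part of the input. We also bound the loss for general channels of positive capacity by the order of symmetrizability of the sender-relay link. Finally, we find a single-letter capacity formula for an adder first hop followed by a sufficiently weak second hop.

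## I. Introduction

In the relay channel of van der Meulen [17], a helper listens to the sender and transmits to the receiver on the basis of what it has heard. Cover and El Gamal [7] found the capacity of the degraded relay channel, and El Gamal and Zahedi [9] did so for orthogonal sender components. In both cases, the relay decodes all or part of the message and passes it on.

A jammer can make such decoding impossible. For the arbitrarily varying channel (AVC) of Blackwell, Breiman and Thomasian [4], Ahlswede [1] proved that deterministic codes achieve either the random code capacity or no positive rate. By the work of Ericson [11] and of Csiszár and Narayan [8], the latter happens exactly when the channel is symmetrizable. Linear programming therefore decides whether a point-to-point link needs common randomness. Hughes [13] and Blinovsky, Narayan and Pinsker [6] extended the criterion to list decoding.

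Pereg and Steinberg [18], [19] introduced the arbitrarily varying relay channel (AVRC). They bounded its random code capacity and gave computable sufficient conditions for deterministic codes to attain it. They also asked whether it is enough for the sender-receiver link to be non-symmetrizable. The closest other work is that of Kosut and Kliewer [14, Section IX], on a network formed by a symmetrizable AVC and two bit pipes. There, the relay has to forward a whole list, and the rate of its pipe is divided by the list size. Read as a relay channel, that example answers the question negatively and shows that Ahlswede's dichotomy can fail.

This suggests looking for a finer symmetrizability condition that is both necessary and sufficient for the two capacities to agree. We show that no computable condition has this property (Theorem 5).

The reason is a coding problem that does not arise without a relay. Suppose the jammer imitates $K-1$ senders, so that the relay sees $K$ messages and cannot tell which is genuine. Suppose also that the receiver overhears part of the jamming signal. This observation is independent of the genuine message, but it reveals some of the false ones. Each explanation of the relay's input then corresponds to a different receiver, with its own demand and side information, and the relay must serve all of them with one transmission. This is the index coding problem of Birk and Kol [3].

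For AVRCs with separate links, defined below, we attach a symmetrizability condition and a capacity upper bound to every index coding instance (Theorem 3). Our main coding theorem shows that each of these bounds is attained by some channel, even though the jammer may change roles from symbol to symbol (Theorem 4). Undecidability then follows from a theorem of Yashfe [21], through the known link between matroids and index coding [5], [10]. An undecidability result for a strict threshold on the index coding rate appears in [23]. We claim no new result on index coding itself.

## II. Definitions

### A. Notation

All alphabets are finite, and logarithms are to base $2$. We write $[i:j]=\{i,\ldots,j\}$ and $[t]_+=\max\{t,0\}$. For a tuple $v^K$ and a set $N\subseteq[1:K]$, let $v_N=(v_j)_{j\in N}$. Bold letters denote sequences of length $n$, and $I(\mathbf x;\mathbf y)$ is the mutual information of their joint type. A message set of size $\mathsf M=2^{nR}$ is identified with $\mathbb Z_{\mathsf M}$.

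### B. Channel Description

An AVRC $\mathcal L$ is a memoryless channel $W_{Y,Y_1|X,X_1,S}$. The sender transmits $X$, the relay transmits $X_1$ and observes $Y_1$, and the receiver observes $Y$. The jammer chooses the state sequence knowing the code, but not the message or the channel noise.

*Definition 1.* An AVRC has *separate links* if $X=(X',X'')$ and $Y=(X',T,Z)$, where $(Y_1,T,Z)$ is generated by
$$W_{Y_1|X'',S}(y_1|x'',s)\,W_{T|X_1}(t|x_1)\,W_{Z|S}(z|s).$$
Here, $X'\in\{0,1\}^c$ is a direct pipe of $c\ge0$ bits, and $Z$ is the receiver's observation of the jammer. The relay link $W_{T|X_1}$ has capacity $C_0>0$. If $c=0$, we call the channel *two-hop* and write $X$ for $X''$.

In the terminology of [18], these channels have orthogonal sender components, and the two-hop channels are degraded.

*Definition 2* ([13]). An AVC $W(y|v,s)$ is *$L$-symmetrizable* if, for some conditional pmf $J$, the sum $\sum_s W(y|v_0,s)J(s|v_1,\ldots,v_L)$ is a symmetric function of $v_0,\ldots,v_L$ for every $y$. Ordinary symmetrizability is the case $L=1$.

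Deterministic codes with lists of size $L$ achieve a positive rate over an AVC, under average error, if and only if it is not $L$-symmetrizable [6], [8], [13].

### C. Coding

We use the codes of [18]. A deterministic code consists of an encoder $\mathbf x(m)$, relaying functions $x_{1,i}=f_{1,i}(y_1^{i-1})$, and a decoder $g(\mathbf y)$. Its error probability is averaged over the messages and maximized over the state sequences. A rate is achievable if this probability can be made to vanish, and $\mathbb C(\mathcal L)$ is the supremum of the achievable rates.

The random code capacity $\mathbb C^\star(\mathcal L)$ is defined likewise, with the code selected by a random index known to all three terminals and hidden from the jammer. In a list code, the decoder outputs a list, and errs if the message is missing from it.

We ignore rounding and adjust blocklengths by padding. A message set can also be trimmed to any smaller positive rate: by Hoeffding's inequality, a random subset has nearly the same average error under all $|\mathcal S|^n$ state sequences.

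For separate links, the partial decode-forward bound with $U=X''$ and the cutset bound [18, Theorem 4] give
$$c+\min\Big\{C_0,\max_{p}\min_q I_q(X'';Y_1)\Big\}\le\mathbb C^\star(\mathcal L)\le c+\min\Big\{C_0,\min_q\max_p I_q(X'';Y_1,Z)\Big\},\tag{1}$$
where $X''\sim p$ and $S\sim q$ are independent.

### D. Index Coding

An instance $\mathcal I=(K,\mathcal R)$ consists of $K$ messages and a nonempty set $\mathcal R$ of receivers. A receiver is a pair $r=(w,N)$ with $w\in[1:K]$ and $N\subseteq[1:K]\setminus\{w\}$. It wants message $w$ and knows the messages in $N$.

An index code is a map $\phi:\mathbb Z_{\mathsf M}^K\to\mathcal T$ such that $(\phi(m^K),m_N)$ determines $m_w$ for every receiver. The *broadcast rate* is
$$\beta(\mathcal I)=\inf\frac{\log|\mathcal T|}{\log\mathsf M},$$
where the infimum is over all index codes with $\mathsf M\ge2$. It satisfies $1\le\beta(\mathcal I)\le K$. By taking powers of a code, for every $\beta'>\beta(\mathcal I)$ and all large $\mathsf M$ there is an index code with $|\mathcal T|\le\mathsf M^{\beta'}$.

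## III. Main Results

### A. The General AVRC

We start with a tool. Once some positive rate is available, a short list at the receiver is as good as a decision.

**Lemma 1.** Suppose $\mathbb C(\mathcal L)>0$. Then $\mathbb C(\mathcal L)\ge R$ in each of the following cases.

1. There are list codes of rate $R$, list size $2^{o(n)}$ and vanishing error.
2. The channel is two-hop, and for some $R_0<C_0$ and all large $n$ there are a codebook of rate $R$, a map $\psi:\mathcal Y_1^n\to[1:2^{nR_0}]$, and a list of size $2^{o(n)}$ computed from $(\psi(\mathbf Y_1),\mathbf Z)$. The list misses the message with vanishing probability, uniformly over the state sequences.

The proof, in Appendix A, uses the hashing idea of [12], [15]. The lemma shows what remains of Ahlswede's dichotomy.

**Theorem 2.** Let $\mathcal L$ be any AVRC. Suppose that for some $x_1$, the sender-relay AVC $W_{Y_1|X,X_1,S}(\cdot|\cdot,x_1,\cdot)$ is not $L$-symmetrizable. Then either $\mathbb C(\mathcal L)=0$, or
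$$\frac1L\,\mathbb C^\star(\mathcal L)\le\mathbb C(\mathcal L)\le\mathbb C^\star(\mathcal L).$$

See Appendix B for the proof. The remaining results concern where the capacity falls in this range.

### B. The AVRC with Separate Links

#### 1) Index Coding Upper Bound

*Definition 3.* An AVRC with separate links is *symmetrizable-$\mathcal I$* if there is a channel $Q(y_1|v^K)$ with the following property. For every receiver $r=(w,N)$ of $\mathcal I$, there are conditional pmfs $J_r$ and $Q_r$ such that
$$\sum_s J_r\big(s|v_{[1:K]\setminus\{w\}}\big)\,W_{Y_1|X'',S}(y_1|v_w,s)\,W_{Z|S}(z|s)=Q(y_1|v^K)\,Q_r(z|v_N)\tag{2}$$
for all $v^K\in(\mathcal X'')^K$, $y_1$ and $z$.

Thus, the jammer has one attack per receiver, and all of them look alike to the relay. Under attack $r$, the genuine input is $v_w$, and $Z$ reveals at most $v_N$.

**Theorem 3.** If an AVRC with separate links is symmetrizable-$\mathcal I$, then
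$$\mathbb C(\mathcal L)\le c+\frac{C_0}{\beta(\mathcal I)}.$$

Appendix C contains the proof.

#### 2) A Capacity Theorem for Every Instance

Fix an instance $\mathcal I=(K,\mathcal R)$ and an integer $a\ge1$. Put
$$\theta=8|\mathcal R|(K+1)^K,\qquad d=(2a+2)\theta^2,\qquad\mathcal X''=\{0,1\}^d.$$
Define a channel $\mathcal L_{\mathcal I,a}$ with separate links and state alphabet $\{0\}\cup\big(\mathcal R\times(\mathcal X'')^K\big)$ as follows.

- In state $0$, $Y_1$ consists of the first $a$ bits of $X''$, and $Z=0$.
- In state $(r,v^K)$, with $r=(w,N)$, $Y_1$ is the tuple $v^K$ with its $w$-th entry replaced by $X''$, and $Z=(r,v_N)$.

The pipe size $c$ and the relay link are arbitrary.

**Theorem 4.** For every $\mathcal I$, all integers $a\ge1$ and $c\ge0$, and every relay link with $C_0>0$,
$$\mathbb C^\star(\mathcal L_{\mathcal I,a})=c+\min\{a,\,C_0\},\qquad\mathbb C(\mathcal L_{\mathcal I,a})=c+\min\Big\{a,\,\frac{C_0}{\beta(\mathcal I)}\Big\}.$$

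The proof is in Appendix D. The difficulty lies in achievability. The jammer need not send codewords, it can shuffle the entries at every symbol, and the relay cannot afford to describe the shuffles. Our relay applies a single index code, to the arrangement of messages that it sees most often. The receiver reconstructs its side information up to a bounded list, without being told when that arrangement occurred.

*Example 1.* Take $c=0$ and $a=C_0=1$. Let there be five messages and five receivers, with receiver $j$ wanting message $j$. Both hops are now fixed, and the side information sets affect only $W_{Z|S}$. The random code capacity is always $1$, whereas the deterministic code capacity varies as follows.

| Receiver $j$ knows | $\beta$ | $\mathbb C$ |
|---|---|---|
| nothing | $5$ | $1/5$ |
| messages $j\pm1 \pmod 5$ | $5/2$ (see [5]) | $2/5$ |
| all other messages | $1$ | $1$ |

In Appendix D, the relay decodes with lists of size $K$, so the first hop is not $K$-symmetrizable. The first row, with $K$ in place of $5$, therefore shows that the factor in Theorem 2 cannot be improved.

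#### 3) Undecidability

**Theorem 5.** There is no algorithm that, given the finite alphabets and the transition table of an AVRC with all entries in $\{0,1\}$, decides whether $\mathbb C(\mathcal L)=\mathbb C^\star(\mathcal L)$. This remains true within each of the following classes.

1. Two-hop channels, which are degraded, with $\mathbb C(\mathcal L)>0$ and $\mathbb C^\star(\mathcal L)=1$.
2. Channels with separate links and $\mathbb C^\star(\mathcal L)=2$, whose sender-receiver marginal is non-symmetrizable and whose sender-relay marginal is symmetrizable, for every $x_1$.

See Appendix E for the proof. The second class lies in the case left open in [18]. Symmetrizability conditions are linear feasibility problems, so no finite, algorithmically generated combination of them characterizes equality of the two capacities.

The construction uses the receiver's observation of the state. We make no such claim for the subclass of [18, Lemma 10], in which the state affects only the sender-relay link.

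### C. The Two-Hop AVRC with an Adder First Hop

The same effect appears in a familiar channel, where the side information is noisy and the capacity has a single-letter form. Consider a two-hop AVRC with $\mathcal X=\mathcal S\subset\mathbb R$ and
$$Y_1=X+S.$$
Let $W_{Z|S}$ be arbitrary, with capacity $C_Z$ attained by an input pmf $p^*$. Let $R_1=\min_q I_q(X;X+S)$ for $X\sim p^*$. This number is positive whenever $C_Z>0$.

**Theorem 6.** If $C_Z=0$, then $\mathbb C(\mathcal L)=0$. If $C_Z>0$ and $C_0\le R_1$, then
$$\mathbb C^\star(\mathcal L)=C_0,\qquad\mathbb C(\mathcal L)=\min\Big\{C_0,\ \frac{C_0+C_Z}{2}\Big\}.$$

Appendix F contains the proof. In this range, common randomness is unnecessary exactly when the link from the jammer to the receiver has at least the capacity of the link from the relay.

*Example 2.* Let $\mathcal X=\mathcal S=\{0,1\}$, and let $W_{Z|S}$ be a binary symmetric channel with crossover probability $\lambda$. With $h$ the binary entropy function, $R_1=\min_q[1-\frac12h(q)]=\frac12$. Hence, for $0<C_0\le\frac12$ and $\lambda\ne\frac12$,
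$$\mathbb C(\mathcal L)=\min\Big\{C_0,\ \frac{C_0+1-h(\lambda)}2\Big\}.$$
As $\lambda\to\frac12$, the capacity tends to $C_0/2$, and at $\lambda=\frac12$ it drops to zero. The random code capacity is $C_0$ throughout.

## Appendix A: Proof of Lemma 1

*Part 1.* Assume $R>0$. Let $L_n$ be the list size and $\ell=\lceil nR\rceil$. Choose a prime $\pi$ between $n\ell L_n$ and $2n\ell L_n$. Then $\pi=2^{o(n)}$, so $\pi\le\mathsf M$ for large $n$. For a message $m$, let $P_m$ be the polynomial over $\mathbb F_\pi$ whose coefficients are the base-$\pi$ digits of $m$, with the last digit as the constant term. Its degree is less than $\ell$.

The new message is a uniform pair $(m,\xi)\in\mathbb Z_{\mathsf M}\times\mathbb F_\pi$. First, $m$ is sent with the list code. The relay then restarts, and $(\xi,P_m(\xi))$ is sent with a code of fixed positive rate. We choose this second code to have between $\pi^2$ and $\kappa\pi^2$ messages, for a constant $\kappa$. Its length is $O(\log\pi)=o(n)$, and its average error $\varepsilon_n'$ vanishes.

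Given $\xi$ and all digits but the last, $P_m(\xi)$ is injective in the last digit. Hence, each value of $(\xi,P_m(\xi))$ has probability at most $\lceil\mathsf M/\pi\rceil/(\pi\mathsf M)\le2/\pi^2$. The second code therefore errs with probability at most $2\kappa\varepsilon_n'$.

For a fixed state sequence, $\xi$ is independent of $m$ and the list. The probability that a list member $m'\ne m$ satisfies $P_{m'}(\xi)=P_m(\xi)$ is thus at most $L_n\ell/\pi\le1/n$. The receiver outputs $\xi$ and the matching list member, with vanishing error.

*Part 2.* Send $B$ independent messages over $B+1$ blocks. In block $b+1$, the relay sends the value of $\psi$ for block $b$, using a code for $W_{T|X_1}$ with vanishing maximal error. The product of the $B$ lists has size $2^{o(n)}$, so part 1 gives $\mathbb C(\mathcal L)\ge\frac B{B+1}R$. Now let $B\to\infty$. ∎

## Appendix B: Proof of Theorem 2

Assume $\mathbb C(\mathcal L)>0$, and let $0<R<\mathbb C^\star(\mathcal L)$. By the result quoted after Definition 2, there is a sender-relay code with list size $L$, length $O(\log n)$ and vanishing error, for $k$ messages with $n^2\le k=O(n^2)$. The relay transmits the constant $x_1$ while this code is used.

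By Ahlswede's elimination argument [1], there are $k$ relay codes of rate $R$ whose mean error is at most some $\varepsilon_n\to0$ under every state sequence. Indeed, draw them independently from a good random code, and apply Hoeffding's inequality and a union bound over $\mathcal S^n$.

The message is a pair $(\gamma,m)$ with $\gamma\in[1:k]$. The sender first sends $\gamma$, and the relay obtains candidates $\gamma_1,\ldots,\gamma_L$. The sender then repeats the codeword of $m$ from code $\gamma$ in $L$ slots of length $n$. In slot $j$, the relay follows code $\gamma_j$.

The receiver applies all $k$ decoders to all $L$ slots, which gives a list of at most $kL$ pairs. For each $j$, the probability that $\gamma_j=\gamma$ and decoder $\gamma$ errs in slot $j$ is at most $\varepsilon_n$. So the list contains $(\gamma,m)$ with probability tending to $1$. The rate tends to $R/L$, and Lemma 1 applies. ∎

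## Appendix C: Proof of Theorem 3

We need an entropy form of the known relation between index coding and graph entropy. The covering argument is standard (cf. [2], [16], [20]), and we include it for completeness.

**Lemma 7.** For any finite random variables $U_1,\ldots,U_K$,
$$H(U^K)\le\big(K-\beta(\mathcal I)\big)\max_jH(U_j)+\sum_{(w,N)\in\mathcal R}H(U_w|U_N).$$

*Proof.* Denote the maximum by $\rho$ and the sum by $\Sigma$. We may assume $\rho>0$ and, by continuity, that the joint pmf is rational. Its type class at a suitable length $t$ has $2^{tH(U^K)-O(\log t)}$ members.

Fix a member and a receiver $(w,N)$. Given the sequences indexed by $N$, the $w$-th sequence lies in a conditional type class of size at most $2^{tH(U_w|U_N)}$. Record its lexicographic rank in that class. Do this for every receiver, and let $G$ be the set of members with the most frequent vector of ranks. Then
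$$\log|G|\ge t\big(H(U^K)-\Sigma\big)-O(\log t),$$
and within $G$, the side information of each receiver determines its demand.

Each of the $K$ sequences takes at most $\mathsf M=\lfloor2^{t\rho}\rfloor$ values, so we may regard $G$ as a subset of $\mathbb Z_{\mathsf M}^K$. Take $\lceil(\mathsf M^K/|G|)K\ln\mathsf M\rceil$ independent uniform translates of $G$. A given point is missed with probability less than $\mathsf M^{-K}$, so some choice covers $\mathbb Z_{\mathsf M}^K$. Naming a translate that contains $m^K$ is an index code. Letting $t\to\infty$ gives $\beta(\mathcal I)\rho\le K\rho-H(U^K)+\Sigma$. ∎

Now consider a deterministic code of rate $R>c$ and error at most $\varepsilon$, with codewords $(\mathbf x'(m),\mathbf x''(m))$. Group the messages according to $\mathbf x'(m)$, and split the groups into cells of size at most $\lceil2^{n(R-c)}\rceil$. This requires at most $2^{nc+1}$ cells.

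Let $M_1,\ldots,M_K$ be independent uniform messages, and let $D_j$ be the cell of $M_j$. Generate $\mathbf Y_1$ by passing $\mathbf x''(M_1),\ldots,\mathbf x''(M_K)$ through $Q$. Apply the relaying functions and the relay link to obtain $\mathbf T$. For each $r=(w,N)$, generate $\mathbf Z_r$ from $(\mathbf x''(M_j))_{j\in N}$ through $Q_r$, with independent noise.

As in Ericson's argument [11], let the jammer draw $(M_j)_{j\ne w}$ and pass their codewords through $J_r$. The resulting state sequence is independent of $M_w$, so this attack is admissible. By (2), the message and the receiver's output under this attack are distributed as $M_w$ and $(\mathbf x'(M_w),\mathbf T,\mathbf Z_r)$.

Since $D_w$ determines $\mathbf x'(M_w)$, and $\mathbf Z_r$ is generated from $M_N$ alone, Fano's inequality gives
$$H(M_w|M_N,\mathbf T,D^K)=H(M_w|M_N,\mathbf T,D^K,\mathbf Z_r)\le1+\varepsilon nR.$$
Apply Lemma 7 to the law of $M^K$ given each value of $(\mathbf T,D^K)$, and average. This yields
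$$H(M^K|\mathbf T,D^K)\le\big(K-\beta(\mathcal I)\big)\big(n(R-c)+1\big)+|\mathcal R|(1+\varepsilon nR).$$
Also, $I(M^K;\mathbf T)\le I(\mathbf X_1;\mathbf T)\le nC_0$, so
$$H(M^K|\mathbf T,D^K)\ge KnR-nC_0-K(nc+1).$$
Dividing by $n$ and letting $n\to\infty$ and $\varepsilon\to0$, we obtain $\beta(\mathcal I)(R-c)\le C_0$. ∎

## Appendix D: Proof of Theorem 4

Call an input $x''$ *consistent* with $y_1$ if $y_1$ is its $a$-bit prefix, or if $y_1$ is a tuple having $x''$ as an entry. The transmitted symbol is always consistent with the output. Since $K\le2^{d-a}$,
$$\text{each output is consistent with at most a fraction }2^{-a}\text{ of the inputs.}\tag{3}$$

### A. Random Code Capacity

By (3), a uniform input gives $I_q(X'';Y_1)\ge a$ for every $q$. If $q$ is concentrated on state $0$, then $I_q(X'';Y_1,Z)\le a$ for every input pmf. Both bounds in (1) therefore equal $c+\min\{a,C_0\}$.

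### B. Converse Proof

Let $J_r$ select the state $(r,v^K)$, with the $w$-th entry set to zero. Then $Y_1=v^K$ and $Z=(r,v_N)$, so (2) holds. The converse follows from Theorem 3 and $\mathbb C\le\mathbb C^\star$.

### C. Achievability Proof

The pipe can carry an independent message, so assume $c=0$. In every state, $(Y_1,Z)$ determines the first $a$ bits of $X$. Forwarding the relay's observations verbatim, at a low enough rate, thus shows that the capacity is positive.

It remains to verify part 2 of Lemma 1 for $0<R<\min\{a,C_0/\beta(\mathcal I)\}$. Choose $\beta'>\beta(\mathcal I)$ with $R_0=\beta'R<C_0$, and an index code $\phi$ over $\mathbb Z_{\mathsf M}$ with at most $2^{nR_0}$ values.

*Codebook Generation:* Draw $\mathsf M$ codewords independently and uniformly from $\mathcal X^n$. Let $\Lambda$ be the set of messages whose codewords are consistent with $\mathbf y_1$ at every position. For large $n$, some codebook has both of the following properties.

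- **(P1)** The codewords of two distinct messages agree in at most $n/\theta^2$ positions.
- **(P2)** For every $\mathbf s$ with more than $n/2$ zeros, the fraction of messages whose transmission results in $|\Lambda|>1$ is at most $2^{1-n(a-R)}+1/n$.

A given pair violates (P1) with probability at most $2^n2^{-dn/\theta^2}=2^{-(2a+1)n}$. There are at most $2^{2an}$ pairs, so (P1) fails with probability at most $2^{-n}$.

For (P2), fix $\mathbf s$, and let $A_0$ consist of its first $\lceil4\log n\rceil$ zero positions. Classify the messages by the $a$-bit prefixes of their symbols in $A_0$. The number of classes is $\nu=2^{a|A_0|}$, which is polynomial in $n$ and at least $n^4$. By Chernoff's bound, every class has at most $2\mathsf M/\nu$ members, except with probability at most $\nu e^{-\mathsf M/(3\nu)}$. Condition on such a classification.

When $m$ is sent, only messages in its class can belong to $\Lambda$. By (3), each other member of the class does so with probability at most $2^{-a(n-|A_0|)}=\nu2^{-an}$. Hence, the fraction in (P2) has conditional mean at most $2^{1-n(a-R)}$.

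This fraction is a sum of $\nu$ conditionally independent terms, one per class, each in $[0,2/\nu]$. By Hoeffding's inequality, it exceeds its mean by more than $1/n$ with probability at most $e^{-\nu/(2n^2)}\le e^{-n^2/2}$. Both exceptional probabilities vanish after a union bound over $\mathcal S^n$. Fix a codebook satisfying (P1) and (P2).

*Relay Encoding:* The relay and the receiver both see where state $0$ occurs. If it occurs more than $n/2$ times, the relay sends a member of $\Lambda$, and the receiver accepts it. This requires $\mathsf M\le2^{nR_0}$ values, and the error vanishes by (P2). From now on, assume that $y_{1,i}$ is a tuple in at least $n/2$ positions.

In this case, $|\Lambda|\le K$. Otherwise, among $K+1$ members of $\Lambda$, some two would agree at each tuple position. But (P1) allows at most $\binom{K+1}2n/\theta^2<n/4$ such positions.

The same count leaves at least $n/4$ tuple positions at which the members of $\Lambda$ have distinct symbols. At each such position $i$, define the *arrangement* $\mu^{(i)}\in(\Lambda\cup\{\bot\})^K$. Its $j$-th entry is the member $m'\in\Lambda$ for which $x_i(m')$ equals the $j$-th entry of $y_{1,i}$, or $\bot$ if there is none.

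Let $\mu$ be a most frequent arrangement. It occurs at least $n/(4(K+1)^K)$ times. Let $\bar\mu$ be obtained from $\mu$ by replacing each $\bot$ with message $0$. The relay sends $\psi(\mathbf y_1)=\phi(\bar\mu)$.

*List Decoding:* Say that $m'$ *matches entry $j$ at time $i$* if $z_i=(r,v_N)$ with $j\in N$ and $v_j=x_i(m')$. Let $\mathcal D_j$ consist of message $0$ and all messages that match entry $j$ at least $2n/\theta$ times. If $\theta$ messages matched that often, inclusion-exclusion and (P1) would give
$$n\ge\theta\cdot\frac{2n}\theta-\binom\theta2\frac n{\theta^2}>\frac{3n}2.$$
Hence, $|\mathcal D_j|\le\theta$.

For every $r=(w,N)\in\mathcal R$ and every element of $\prod_{j\in N}\mathcal D_j$, the receiver runs the index decoder of $r$ on $\phi(\bar\mu)$, with that element as side information. The results form a list of size at most $|\mathcal R|\theta^K$.

*Analysis of Probability of Error:* Let $m$ be the transmitted message. Among the positions with arrangement $\mu$, some receiver $r=(w,N)$ appears in the state at least
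$$\frac n{4|\mathcal R|(K+1)^K}=\frac{2n}\theta$$
times. At these positions, the $w$-th entry of $y_{1,i}$ is $x_i(m)$, so $\bar\mu_w=m$.

For $j\in N$, either $\mu_j=\bot$ and $\bar\mu_j=0$, or $\mu_j$ matches entry $j$ at all these positions. In both cases, $\bar\mu_j\in\mathcal D_j$. One of the receiver's trials therefore uses the correct side information $\bar\mu_N$ and returns $m$. So, when at least half the outputs are tuples, the list always contains the message. Lemma 1 completes the proof. ∎

## Appendix E: Proof of Theorem 5

A matroid on $E=[1:K]$ is *almost entropic* if its rank function $\mathrm{rk}$ is a pointwise limit of entropy functions $A\mapsto H(U_A)$ of finite random variables. The set of all limits of entropy functions is a closed convex cone [22]. Yashfe [21, Theorem 1, in its equivalent matroid form] proved that no algorithm decides whether a given finite matroid is almost entropic.

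If every element is a loop or a coloop, then the matroid is entropic. So assume that it has a circuit of size at least two, and put $b=K-\mathrm{rk}(E)\ge1$. Following [5], let $\mathcal I$ have a receiver $(w,N)$ whenever $w\notin N$ and $\mathrm{rk}(N\cup\{w\})=\mathrm{rk}(N)$. We check that
$$\beta(\mathcal I)\le b\iff\text{the matroid is almost entropic}.\tag{4}$$

If the matroid is almost entropic, apply Lemma 7 to the approximating variables and pass to the limit. The conditional entropies vanish, and each element has rank at most $1$. This gives $\mathrm{rk}(E)\le K-\beta(\mathcal I)$, as required.

Conversely, suppose $\beta(\mathcal I)\le b$. Given $\varepsilon>0$, take an index code with at most $\mathsf M^{b+\varepsilon}$ values, and let $U^K$ be uniform on a largest fiber of its encoder. The function $f(A)=H(U_A)/\log\mathsf M$ lies in the cone. It satisfies $f(\{j\})\le1$ and $f(E)\ge\mathrm{rk}(E)-\varepsilon$.

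Let $B$ be a basis of a set $A$, and extend it to a basis $B'$ of $E$. By decodability, $U_B$ determines $U_A$, and $U_{B'}$ determines $U_E$. Thus, $f(A)=f(B)\le\mathrm{rk}(A)$, and
$$\mathrm{rk}(E)-\varepsilon\le f(B')\le f(A)+\mathrm{rk}(E)-\mathrm{rk}(A).$$
So $f$ is within $\varepsilon$ of $\mathrm{rk}$, which proves (4).

Now form $\mathcal L_{\mathcal I,1}$ with a noiseless relay link of $b$ bits. Its transition table has entries in $\{0,1\}$ and is computable from the matroid. By Theorem 4,
$$\mathbb C^\star=c+1,\qquad\mathbb C=c+\min\{1,\,b/\beta(\mathcal I)\}>0.$$
By (4), these are equal if and only if the matroid is almost entropic. Taking $c=0$ proves part 1.

For part 2, take $c=1$. The sender-receiver marginal is non-symmetrizable because $Y$ contains $X'$. Since there is a circuit of size at least two, some two receivers want different messages $w$ and $w'$. Given a false input $\tilde x''$, let the jammer choose one of these two receivers uniformly, put $\tilde x''$ in the entry wanted by the other, and put zeros elsewhere. Entries $w$ and $w'$ of $Y_1$ then hold $x''$ and $\tilde x''$ in uniformly random order. This symmetrizes the sender-relay marginal. ∎

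## Appendix F: Proof of Theorem 6

If $C_Z=0$, then $J(s|x)=\mathbb 1\{s=x\}$ symmetrizes the channel from $X$ to $(Y,Y_1)$ for all $x_1$ at once, and $\mathbb C(\mathcal L)=0$ by [18, Lemma 8]. Assume now that $C_Z>0$ and $C_0\le R_1$. Then (1) gives $\mathbb C^\star(\mathcal L)=C_0$.

### A. Converse Proof

Take a code of rate $R$ and error at most $\varepsilon$. Let $M_1,M_2$ be independent uniform messages, and let $\mathbf T$ be the output of the relay link when $\mathbf Y_1=\mathbf x(M_1)+\mathbf x(M_2)$. Let $\mathbf Z_j$ be the output of $W_{Z|S}$ for the input $\mathbf x(M_j)$, with independent noise.

Either codeword can serve as the state sequence. So the decoder recovers $M_1$ from $(\mathbf T,\mathbf Z_2)$ and $M_2$ from $(\mathbf T,\mathbf Z_1)$, each with error at most $\varepsilon$. Since $\mathbf Z_1$ is generated from $M_1$ alone,
$$H(M_1,M_2|\mathbf T,\mathbf Z_2)\le H(M_1|\mathbf T,\mathbf Z_2)+H(M_2|\mathbf T,M_1,\mathbf Z_1)\le2(1+\varepsilon nR).$$
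The sequences $\mathbf T$ and $\mathbf Z_2$ are independent given the messages, so $I(M_1,M_2;\mathbf T,\mathbf Z_2)\le n(C_0+C_Z)$. Hence, every achievable rate satisfies $2R\le C_0+C_Z$. It also satisfies $R\le\mathbb C^\star(\mathcal L)=C_0$.

### B. Achievability Proof

We first show that the capacity is positive. Suppose $J$ symmetrizes the AVC from $X$ to $(Y_1,Z)$, and let $S_x\sim J(\cdot|x)$. Then $x+S_{\tilde x}$ and $\tilde x+S_x$ have the same law. Taking $x=\max\mathcal X$ gives $S_{\tilde x}\le\tilde x$, and taking $x=\min\mathcal X$ gives $S_{\tilde x}\ge\tilde x$. The symmetry of the $Z$-marginal then forces $C_Z=0$, a contradiction. This AVC is therefore non-symmetrizable, and verbatim forwarding of $Y_1$ achieves a positive rate.

We now verify part 2 of Lemma 1 for $0<R<\min\{C_0,(C_0+C_Z)/2\}$. Choose a pmf $p$ of full support, close to $p^*$, such that
$$R<\min_qI_q(X;X+S),\qquad R+[R-I_Z]_+<C_0.\tag{5}$$
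Here, $X\sim p$, and $I_Z$ is the mutual information across $W_{Z|S}$ with input $p$. We treat $p$ as a type, since approximating it preserves these strict inequalities. Let $\alpha=\min_xp(x)$. Choose a small $\tau>0$ and then a much smaller $\varepsilon>0$, so that $\Delta=[R-I_Z]_++\tau+2\varepsilon$ satisfies $R+\Delta<C_0$.

*Codebook Generation:* We use [8, Lemma 3] with the auxiliary alphabet $\mathcal B=\mathcal S\cup\mathcal Z$. For large $n$, it provides $2^{nR}$ codewords of type $p$ such that the following hold for all $\mathbf x\in\mathcal X^n$, all $\mathbf b\in\mathcal B^n$ and all joint types $P_{X\tilde XB}$.

- **(a)** At most $2^{n([R-I(\tilde X;X,B)]_++\varepsilon)}$ messages $m'$ have $(\mathbf x,\mathbf x(m'),\mathbf b)$ of this type.
- **(b)** If $I(X;B)>\varepsilon$, at most a fraction $2^{-n\varepsilon/2}$ of the messages $m$ have $(\mathbf x(m),\mathbf b)$ of type $P_{XB}$.
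- **(c)** If $I(X;\tilde X,B)>[R-I(\tilde X;B)]_++\varepsilon$, at most a fraction $2^{-n\varepsilon/2}$ of the messages $m$ have $(\mathbf x(m),\mathbf x(m'),\mathbf b)$ of this type for some $m'\ne m$.

*Relay Decoding:* We adapt the decoding rule of [8]. Put $\mathbf s_m=\mathbf y_1-\mathbf x(m)$. Call $m$ a *candidate* if $\mathbf s_m\in\mathcal S^n$ and $I(\mathbf x(m);\mathbf s_m)\le\varepsilon$. Call a candidate $m$ a *survivor* if $I(\mathbf x(m);\mathbf x(m'),\mathbf s_m)\le\varepsilon$ for every other candidate $m'$. We establish three facts.

First, the transmitted message survives with high probability. Fix $\mathbf s$. There are polynomially many types, so by (b) and (c), all but a vanishing fraction of the messages $m$ satisfy $I(\mathbf x(m);\mathbf s)\le\varepsilon$ and
$$I(\mathbf x(m);\mathbf x(m'),\mathbf s)\le[R-I(\mathbf x(m');\mathbf s)]_++\varepsilon\quad\text{for all }m'\ne m.\tag{6}$$
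Suppose such an $m$ is sent, and let $m'$ be another candidate. By Pinsker's inequality, the joint type of $(\mathbf x(m'),\mathbf s_{m'})$ is close to a product. So (5) gives $I(\mathbf x(m');\mathbf y_1)>R+\varepsilon$ for small $\varepsilon$. As $\mathbf y_1=\mathbf x(m)+\mathbf s$,
$$R+\varepsilon<I(\mathbf x(m');\mathbf x(m),\mathbf s)\le I(\mathbf x(m');\mathbf s)+I(\mathbf x(m);\mathbf x(m'),\mathbf s).$$
Together with (6), this forces $I(\mathbf x(m');\mathbf s)>R$. The right side of (6) then equals $\varepsilon$, so $m$ survives.

Second, if $m$ survives and $m'$ is another candidate, then $\mathbf s_m$ and $\mathbf x(m')$ differ in at most $\eta n$ positions, where $\eta=2\sqrt\varepsilon/\alpha$. To see this, let $(X,\tilde X,S)$ have the joint type of $(\mathbf x(m),\mathbf x(m'),\mathbf s_m)$. Since $X+S-\tilde X\in\mathcal S=\mathcal X$, the event $S>\tilde X$ excludes $X=\max\mathcal X$, and the event $S<\tilde X$ excludes $X=\min\mathcal X$. By Pinsker's inequality, the joint law is within $\sqrt\varepsilon$ of $P_X\times P_{\tilde XS}$ in total variation. So each of the two events has probability at most $\sqrt\varepsilon/\alpha$.

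Third, there are at most two survivors. If $m,m',m''$ all survived, the second fact would put $\mathbf x(m')$ and $\mathbf x(m'')$ within Hamming distance $2\eta n$. But $I(\mathbf x(m');\mathbf x(m''))\le\varepsilon$, so their distance is at least $(\alpha-\sqrt\varepsilon)n$. This is impossible for small $\varepsilon$.

*Relay Encoding:* Define
$$\mathcal D(\mathbf z)=\{m':I(\mathbf x(m');\mathbf z)\ge I_Z-\tau\}.$$
Summing (a) over joint types gives $|\mathcal D(\mathbf z)|\le2^{n\Delta}$.

Assign the unordered pairs of messages to $2^{n\Delta}$ bins, so that for every $\mathbf z$ and every $\sigma\in\mathbb Z_{\mathsf M}$, each bin holds fewer than $n$ of the pairs $\{m',\sigma-m'\}$ with $m'\in\mathcal D(\mathbf z)$. Such an assignment exists. Under uniform random binning, each of the exponentially many requirements fails with probability at most $1/n!$.

If there is one survivor, the relay sends it. If there are two, it sends their sum $\sigma$ modulo $\mathsf M$ and the bin of the pair. If there are none, it sends message $0$. For large $n$, this fits within any rate $R_0\in(R+\Delta,C_0)$.

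*List Decoding:* The receiver accepts a single forwarded message. Given a sum and a bin, it lists both members of every pair $\{m',\sigma-m'\}$ in that bin with $m'\in\mathcal D(\mathbf z)$. The list has at most $2n$ entries.

*Analysis of Probability of Error:* With probability tending to $1$, uniformly in $\mathbf s$, the transmitted message survives and the joint type of $(\mathbf s,\mathbf Z)$ is within $\eta$ of $P_{\mathbf s}\times W_{Z|S}$, where $P_{\mathbf s}$ is the type of $\mathbf s$. If the message is the only survivor, the list is correct.

If there is a second survivor $m'$, then $\mathbf x(m')$ is within distance $\eta n$ of $\mathbf s$. The joint type of $(\mathbf x(m'),\mathbf Z)$ is then within $O(\eta)$ of $p\times W_{Z|S}$. For $\varepsilon$ small enough relative to $\tau$, this gives $m'\in\mathcal D(\mathbf Z)$, so the list again contains the transmitted message. Lemma 1 completes the proof. ∎
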